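\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}

\title{The Loser Pays: A Short Proof of Linear-Cost Winner Identification for Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$-armed dueling bandits with a Condorcet winner and an unknown global gap $\Delta>0$. Wang and Ding (2026) proved that their algorithm \textsc{TreeAscent} finds the winner with probability at least $1-\epsilon$ in $O(N\Delta^{-2}[\log(1/\epsilon)+\log(1/\Delta)+1])$ expected comparisons. We prove this theorem in about one page, for the unchanged algorithm, for every $N\ge2$, and with an explicit constant. One use of Wald's identity charges each pairwise test to the arm that loses it. A knockout tournament can then be analyzed by checking one sum and one product of its error levels. The same argument shows that the tree is unnecessary: if each arm halves its own level after a win, the bound holds for any order of play, because $N-1$ matches produce $N-1$ wins. In the winner-stays order, this rule also gives weak regret linear in $N$.
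\end{abstract}

\section{Introduction}

In a dueling bandit problem~\citep{yue,bengs}, a learner repeatedly picks two of $N$ arms and sees which one wins a noisy comparison. A Condorcet winner is an arm that is favored against every other arm. The learner may want to name this arm, which is \emph{best-arm identification} (BAI), or to play it often, which is measured by \emph{weak} or \emph{strong regret}. \citet{wd} treat all three objectives with one identification routine, \textsc{TreeAscent}. Their main theorem (Theorem~1 there) says that its expected cost is linear in $N$, without transitivity and without knowledge of the gaps. We ask: \emph{what is the least one must check to know that a knockout tournament has linear cost?}

The obstacle is a factor $\log N$, which appears if the error probability is split equally over all matches. The classical remedy is a balanced tournament whose later rounds are more reliable~\citep{feige,falahatgar}. Wang and Ding build on it in three layers. They bound the length of a pairwise test by inverting its confidence radius and summing a tail. They then analyze a balanced tournament round by round. Finally, they combine tournaments along a path in a tree, using a capture-and-preservation argument, an entropy estimate, and a separate bound for the merges. The first two layers alone, applied to all arms, are the shortest earlier derivation of the rate that we know.

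In this work we use one probabilistic lemma and no intermediate tournaments. The two arms in a match may have different error levels, and the expected length of the match is governed by the level of the arm that \emph{loses} (Lemma~\ref{lem:match}). So a knockout is reliable if the levels of each arm have a small sum, and cheap if the levels of the losers have a large product. For \textsc{TreeAscent}, checking this takes a single count and proves the theorem of Wang and Ding in full (Theorem~\ref{thm:tree}). For the rule ``halve your level when you win,'' the check needs no tree, rounds, or byes (Theorem~\ref{thm:halving}). That rule also recovers their gap-oblivious regret rates, as listed in Table~\ref{tab:results}.\footnote{Appendix~\ref{app:rw} discusses related work and the origin of each ingredient. Appendices~\ref{app:test} and~\ref{app:id} contain the entire proof of Theorems~\ref{thm:tree} and~\ref{thm:halving}.}

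\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Bounds proved in this paper. The first row is the main theorem of \citet{wd}.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
Objective & Policy & Bound on the expectation\\
\midrule
BAI, error $\epsilon$ & \textsc{TreeAscent} & $N\Delta^{-2}\log(2^{20}/(\epsilon\Delta^4))$\\
BAI, error $\epsilon$ & Halving rule, any order & $N\Delta^{-2}\log(54/(\epsilon\Delta^4))$\\
BAI and weak regret, $\epsilon\le\frac12$ & Halving rule, winner stays & $2N\Delta^{-2}\log(54/(\epsilon\Delta^4))$\\
Strong regret, known $H$ & Halving rule, then self-play & $N\Delta^{-2}\log(54(H+1)/\Delta^4)+1$\\
Strong regret, anytime & The same, in phases & $O(N\Delta^{-2}[\log T+\log(1/\Delta)\log\log T])$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

There are $N\ge2$ arms. In each round the learner chooses a pair $(i,j)$, and $i$ wins with an unknown probability $p_{i,j}=1-p_{j,i}$, independently of the past given the pair. We call $i$ \emph{better} than $j$ if $p_{i,j}>1/2$. The \emph{global gap} is
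\[
\Delta=\min_{i\ne j}|p_{i,j}-1/2|\le1/2 .
\]

\begin{assumption}[Winner and gap]\label{ass}
Some arm $a^\star$ is better than every other arm, and $\Delta>0$.
\end{assumption}

No algorithm below knows $\Delta$, and preferences among the other arms may be cyclic. Logarithms are natural unless a base is shown.

\paragraph{Best-arm identification.}
The learner stops after $\tau$ comparisons and outputs an arm $\widehat a$. Given $\epsilon\in(0,1)$, we want $\Pr(\widehat a\ne a^\star)\le\epsilon$ with $\E\tau$ small.

\paragraph{Regret minimization.}
As in \citet{cf}, the weak regret $R^{\rm weak}_\infty$ is the total number of rounds in which neither chosen arm is $a^\star$. The strong regret $R^{\rm str}_T$ is the number of rounds up to $T$ in which the chosen pair is not $(a^\star,a^\star)$.

\section{Knockout Identification}

This section gives a lemma about one match, sums it over a tournament, and applies the result to two choices of error levels.

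\subsection{Statistical Primitive}

In a \emph{match} between arms $u\ne v$ with \emph{levels} $\delta_u,\delta_v\in(0,1)$, we compare $u$ and $v$ repeatedly, using fresh samples. The \emph{deficit} $D_n(x)$ of $x\in\{u,v\}$ is the number of comparisons it has lost minus the number it has won, among the first $n$. The match stops at the first $n\ge1$ at which some $x$ satisfies
\[
D_n(x)>f(n,\delta_x),\qquad\text{where}\quad f(n,\delta)=\sqrt{2n\log\frac{2n(n+1)}{\delta}} .
\]
This arm is the \emph{loser}. It is unique because $D_n(u)=-D_n(v)$. When $\delta_u=\delta_v=\delta$, we speak of a match \emph{at level $\delta$}. This is exactly the test $\textsc{DuelTest}(u,v,\delta)$ of \citet{wd}, since the empirical win rate differs from $1/2$ by $|D_n(u)|/(2n)$.

\begin{lemma}[The loser pays]\label{lem:match}
Under Assumption~\ref{ass}, consider a match in which $u$ is the better arm. Let $\sigma$ be its number of comparisons and $x$ its random loser. Then
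\[
\Pr(x=u)\le\frac{\delta_u}{2}
\qquad\text{and}\qquad
\E\sigma\le\frac1{\Delta^2}\,\E\log\frac{27}{\delta_x\Delta^4}.
\]
\end{lemma}

The reason is that the final deficit is within one step of the loser's boundary, while on average it grows at rate at least $2\Delta$.

\subsection{Tournament Accounting}

A \emph{knockout} plays $N-1$ successive matches, each between two surviving arms. It removes the loser of each match and outputs the last survivor. The pair and the two levels of a match may depend on everything observed before that match.

\begin{proposition}[One sum and one product]\label{prop:ko}
Let Assumption~\ref{ass} hold, and let $\epsilon\in(0,1)$ and $K\ge1$. Suppose that on every run of a knockout,
\begin{enumerate}
\item[(S)] the levels of any one arm, over all its matches, have sum at most $2\epsilon$;
\item[(P)] the levels of the $N-1$ losers, in the matches they lose, have product at least $(\epsilon/K)^N$.
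\end{enumerate}
Then
\[
\Pr(\widehat a\ne a^\star)\le\epsilon
\qquad\text{and}\qquad
\E\tau\le\frac N{\Delta^2}\log\frac{27K}{\epsilon\Delta^4}.
\]
\end{proposition}

\subsection{Winner Identification by \textsc{TreeAscent}}

Let $L=\lceil\log_2N\rceil$, so that $2^L<2N$. Place the arms on distinct leaves of a complete binary tree $\mathcal T$ of height $L$. Unused leaves are byes. Given a starting arm $b$, let $Q_h$ be the set of arms whose lowest common ancestor with $b$ has height $h$. Every arm other than $b$ lies in exactly one of $Q_1,\dots,Q_L$, and $|Q_h|\le2^{h-1}$. Algorithm~\ref{alg:tree} is the algorithm of \citet[Appendix~C]{wd} for general $N$, with its tournament subroutine written out.

\begin{algorithm}[h]
\caption{\textsc{TreeAscent}$(b,\mathcal T,\epsilon)$ of \citet{wd}}\label{alg:tree}
\begin{algorithmic}[1]
\STATE $c\leftarrow b$.
\FOR{$h=1,\dots,L$ with $Q_h\ne\emptyset$}
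\STATE $X\leftarrow Q_h$ and $\beta_h\leftarrow\epsilon\,2^{h-2}/(2^L-1)$.
\FOR{$r=1,2,\dots$ while $|X|>1$}
\STATE Pair up $X$ in a fixed order, with one arm sitting out if $|X|$ is odd.
\STATE Play each pair at level $6\beta_h/(\pi^2r^2)$ and delete the losers from $X$.
\ENDFOR
\STATE \emph{Merge:} play $c$ against the arm left in $X$ at level $\epsilon/(2L)$, and let $c$ be the winner.
\ENDFOR
\STATE \textbf{return} $c$.
\end{algorithmic}
\end{algorithm}

This algorithm is a single knockout, so only (S) and (P) need checking. Neither involves any probability.

\begin{theorem}[Wang and Ding's identification theorem]\label{thm:tree}
Let Assumption~\ref{ass} hold. For all $N\ge2$, $\mathcal T$, $b$, and $\epsilon\in(0,1)$, Algorithm~\ref{alg:tree} returns $a^\star$ with probability at least $1-\epsilon$, and
\[
\E\tau\le\frac N{\Delta^2}\log\frac{2^{20}}{\epsilon\Delta^4}
\le\frac{14N}{\Delta^2}\left(\log\frac1\epsilon+\log\frac1\Delta+1\right).
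\]
\end{theorem}

\subsection{Winner Identification without a Tree}

Under the \emph{halving rule}, every arm starts at level $\epsilon$ and halves its level each time it wins a match. An arm with many wins is expensive to remove, but it is removed at most once, and there are only $N-1$ wins in all.

\begin{theorem}[Identification in any order]\label{thm:halving}
Let Assumption~\ref{ass} hold and let $\epsilon\in(0,1)$. Every knockout that uses the halving rule returns $a^\star$ with probability at least $1-\epsilon$, and
\[
\E\tau\le\frac N{\Delta^2}\log\frac{54}{\epsilon\Delta^4}.
\]
\end{theorem}

\paragraph{Remark.}
Balanced tournaments control the error by limiting the number of matches that $a^\star$ must play. In Theorem~\ref{thm:halving} it may play all $N-1$ of them. For example, one incumbent may meet the other arms in a single pass, as in the known-gap algorithm of \citet{aw}.

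\section{Objective-Specific Exploitation}

\subsection{BAI and Weak Regret: Let the Winner Stay}

Algorithm~\ref{alg:ws} makes this single pass and then keeps going. Once $a^\star$ stops losing matches, it takes part in every comparison and weak regret stops growing.

\begin{algorithm}[h]
\caption{\textsc{HalveAndStay}$(b,\epsilon)$}\label{alg:ws}
\begin{algorithmic}[1]
\STATE Give every arm level $\epsilon$. Make $b$ the incumbent and put the other arms in a queue.
\LOOP
\STATE Take the first arm from the queue and play a match between it and the incumbent.
\STATE The winner halves its level and is the next incumbent.
\STATE The loser resets its level to $\epsilon$ and joins the back of the queue.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Joint identification and weak regret]\label{thm:weak}
Let Assumption~\ref{ass} hold and let $\epsilon\in(0,1/2]$. Reporting the incumbent of Algorithm~\ref{alg:ws} after $N-1$ matches meets both guarantees of Theorem~\ref{thm:halving}. Moreover,
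\[
\E R^{\rm weak}_\infty\le\frac{2N}{\Delta^2}\log\frac{54}{\epsilon\Delta^4}.
\]
\end{theorem}

\paragraph{Remark.}
The choices $\epsilon=1/2$ and $\epsilon=\delta/2$ give the rates of Theorem~2 and Corollary~2 of \citet{wd}. Algorithm~\ref{alg:ws} needs neither their screening epochs nor their replacement tournaments.

\subsection{Strong Regret: Identify Then Self-Play}

Here we use the reductions of \citet{wd}. A \emph{phase with parameter $\epsilon$} runs a new halving knockout and then plays $(\widehat a,\widehat a)$ for $1/\epsilon$ rounds.

\begin{corollary}[Strong regret]\label{cor:strong}
Under Assumption~\ref{ass}, one phase with $\epsilon=1/(H+1)$ gives, for a known horizon $H\ge1$,
\[
\E R^{\rm str}_H\le\frac N{\Delta^2}\log\frac{54(H+1)}{\Delta^4}+1 .
\]
Running phases $s=1,2,\dots$ with $\epsilon_s=2^{-2^s}$ gives, for all $T\ge2$ and $S=1+\lfloor\log_2\log_2T\rfloor$,
\[
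\E R^{\rm str}_T\le\frac N{\Delta^2}\left(4\log T+S\log\frac{54}{\Delta^4}\right)+S .
\]
\end{corollary}

\section{Limitations and Future Work}

Our rates are those of \citet{wd}. In particular, they depend on the global gap, so two nearly tied nonwinners can dominate the cost. Theorem~\ref{thm:tree} concerns their own algorithm, whereas our regret bounds concern the policies defined here. We do not revisit their known-gap variants or their lower bounds. It would be useful to have an equally short gap-oblivious argument that involves only the gaps of $a^\star$.

\appendix

\section{Related Work}\label{app:rw}

\subsection{Identification from noisy comparisons}

Knockouts with increasingly reliable rounds, analyzed by a union bound over the matches of the best arm, go back to \citet{feige}. \citet{falahatgar} use them for approximate maximum selection, and \citet{zhu} combine them with sequential tests at a known noise level. The boundary $f$, Algorithm~\ref{alg:tree}, and Theorem~\ref{thm:tree} up to its constant are due to \citet{wd}. Our count in Appendix~\ref{app:id} uses the geometric decay that they built into the levels, and it replaces their three estimates for rounds, blocks, and merges. More involved algorithms have finer dependence on the instance, both with transitivity assumptions~\citep{ren} and without them~\citep{saad26}.

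\subsection{Protecting an incumbent}

The idea that an incumbent should become harder to remove as it wins is not ours. In \textsc{WS-W}~\citep{cf}, the incumbent keeps its accumulated score. \citet{aw} give it a sampling budget that grows with each challenger, and they amortize the cost, assuming a known gap. For numerical rewards, \citet{jin} may dismiss a challenger early but accept it only at an error level of order $\delta/j^2$, where $j$ counts the incumbent's victories.

The queue in Algorithm~\ref{alg:ws} comes from Beat the Winner~\citep{pekoz}, and the reset comes from its variant by \citet{kolpaczki}, which is the closest earlier policy. There both arms need the same number of wins, set from the incumbent's streak and the winner gap $\Delta^\star=\min_{j\ne a^\star}(p_{a^\star,j}-1/2)$. Its weak regret bound is $O(N\log N/(\Delta^\star)^2)$. By a different method, the bound of \citet{saad24} gives binary weak regret $O(N/(\Delta^\star)^2)$, which has better gap dependence than ours.

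\subsection{Sequential tests}

Tests with two different error levels, and the use of Wald's identity to bound their length, are classical~\citep{wald}. For curved boundaries, see \citet{robbins} and \citet{chen}. What we add is the charge to the realized loser, which turns the cost of a gap-oblivious tournament into a count that holds on every run.

\section{The Pairwise Test}\label{app:test}

We use two standard facts about a sum $Z_n$ of $n$ i.i.d.\ variables with values $\pm1$ and mean $\mu$.
\begin{itemize}
\item Hoeffding's inequality~\citep{hoeffding}: for $t\ge0$, each of the events $Z_n\ge n\mu+t$ and $Z_n\le n\mu-t$ has probability at most $e^{-t^2/(2n)}$.
\item Wald's identity~\citep{wald}: $\E Z_\sigma=\mu\,\E\sigma$ for every stopping time $\sigma$ with finite mean.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Extend the comparisons to an infinite i.i.d.\ sequence. The deficit of the better arm $u$ has negative mean, so Hoeffding's inequality gives
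\[
\Pr(x=u)\le\sum_{n\ge1}\Pr\bigl(D_n(u)>f(n,\delta_u)\bigr)\le\sum_{n\ge1}\frac{\delta_u}{2n(n+1)}=\frac{\delta_u}2 .
\]

Next, the boundary lies below a line of slope $\Delta$. With $y=\Delta^2n/2$ we have $e^y\ge y+y^2/2\ge\Delta^4n(n+1)/8$. By the AM--GM inequality and this bound,
\begin{equation}\label{eq:line}
f(n,\delta)\le\frac{\Delta n}2+\frac1\Delta\log\frac{2n(n+1)}\delta
\le\Delta n+\frac1\Delta\log\frac{16}{\delta\Delta^4}.
\end{equation}

The deficit of the worse arm $v$ has increments of mean at least $2\Delta$. Since $f(n,\delta_v)=o(n)$, for large $n$ we have $\Pr(\sigma>n)\le\Pr(D_n(v)\le\Delta n)\le e^{-\Delta^2n/2}$. Hence $\E\sigma<\infty$. Deficits start at $0$ and move in unit steps, and $f$ is positive and increasing in $n$, so
\[
D_\sigma(v)\le|D_\sigma(v)|=D_\sigma(x)\le f(\sigma,\delta_x)+1 .
\]
Wald's identity and \eqref{eq:line} now give
\[
2\Delta\,\E\sigma\le\E D_\sigma(v)\le\Delta\,\E\sigma+\frac1\Delta\,\E\log\frac{16e^{\Delta}}{\delta_x\Delta^4}.
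\]
Subtract $\Delta\,\E\sigma$, divide by $\Delta$, and use $16e^{\Delta}\le16\sqrt e<27$.
\end{proof}

\section{Knockout Identification}\label{app:id}

\begin{proof}[Proof of Proposition~\ref{prop:ko}]
Let $\lambda_m$ be the level of the loser of match $m$. Let $\alpha_m$ be the level of $a^\star$ in that match, or $0$ if $a^\star$ does not play. Apply Lemma~\ref{lem:match} to each match conditionally on the history before it, and sum. By (S) and (P),
\[
\Pr(\widehat a\ne a^\star)\le\frac12\,\E\sum_{m=1}^{N-1}\alpha_m\le\epsilon,
\qquad
\E\tau\le\frac1{\Delta^2}\,\E\sum_{m=1}^{N-1}\log\frac{27}{\lambda_m\Delta^4}
\le\frac N{\Delta^2}\log\frac{27K}{\epsilon\Delta^4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
An arm plays inside at most one block $Q_h$, at most once for each $r$, and in at most $L$ merges. Since $\sum_r6/(\pi^2r^2)=1$ and $\beta_h\le\epsilon/2$, its levels sum to at most $\epsilon$. This gives (S).

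For (P), label each match by its loop indices $(h,r)$, taking $r=h$ for a merge. Step $r$ in block $Q_h$ starts with at most $2^{h-r}$ arms. So $1\le r\le h\le L$, and each label carries at most $2^{h-r}$ matches. Call $k=L-h+r$ the \emph{rank} of the match. Rank $k$ forces $r\le k$ and $h-r=L-k$, so at most $k2^{L-k}$ matches have rank $k$. The ranks of all matches therefore sum to at most
\[
2^L\sum_{k\ge1}k^22^{-k}=6\cdot2^L<12N .
\]
A match of rank $k$ has level at least $\epsilon2^{-k-3}$. For a merge, this says $\epsilon/(2L)\ge\epsilon2^{-L-3}$. For any other match, multiply $\beta_h\ge\epsilon2^{h-L-2}$ by $6/(\pi^2r^2)\ge2^{-r-1}$, which holds because $r^22^{-r}\le9/8<12/\pi^2$. The product of the $N-1$ levels is thus at least $(\epsilon/8)^{N-1}2^{-12N}\ge(\epsilon/2^{15})^N$. Apply Proposition~\ref{prop:ko} with $K=2^{15}$, noting that $27K<2^{20}<e^{14}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halving}]
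The successive levels of an arm are $\epsilon,\epsilon/2,\epsilon/4,\dots$, which gives (S). There are $N-1$ halvings in all, so the levels of the losers have product at least $(\epsilon/2)^{N-1}$, which gives (P) with $K=2$.
\end{proof}

\section{Weak Regret}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
No loser returns during the first $N-1$ matches, so they form a halving knockout. This proves the first claim.

Let $F$ be the number of matches that $a^\star$ ever loses. At the start, and after each such loss, its levels run through $\epsilon,\epsilon/2,\dots$ until it next loses. By Lemma~\ref{lem:match}, the conditional probability of a further loss is at most $\epsilon$. Hence $\E(F+1)\le1/(1-\epsilon)\le2$. Each stay of $a^\star$ in the queue lasts at most $N-2$ matches. So the number $G$ of matches not won by $a^\star$ is at most $N(F+1)$, and $\E G\le2N$.

Weak regret is the total length of the matches played without $a^\star$, and there are at most $G$ of these. If match $m$ is one of them, write its loser's level as $\epsilon2^{-w_m}$. Each halving counted in $w_m$ comes from a match not won by $a^\star$, and the reset ensures that it is counted only once. Thus $\sum_mw_m\le G$, where $m$ ranges over the matches without $a^\star$. Whether $a^\star$ plays in a match is determined before the match begins, so Lemma~\ref{lem:match} and monotone convergence give
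\[
\E R^{\rm weak}_\infty\le\frac1{\Delta^2}\,\E\sum_m\left(\log\frac{27}{\epsilon\Delta^4}+w_m\log2\right)
\le\frac{\E G}{\Delta^2}\log\frac{54}{\epsilon\Delta^4}.\qedhere
\]
\end{proof}

\section{Strong Regret}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
By Theorem~\ref{thm:halving}, a complete phase has expected strong regret
\[
\E\tau+\epsilon^{-1}\Pr(\widehat a\ne a^\star)\le\frac N{\Delta^2}\log\frac{54}{\epsilon\Delta^4}+1 .
\]
With $\epsilon=1/(H+1)$, the phase covers the horizon, which proves the first bound. For the second, a phase $s\ge2$ can begin by round $T$ only if $2^{2^{s-1}}\le T$, that is, only if $s\le S$. Sum the display over $s\le S$ and use $\sum_{s\le S}\log(1/\epsilon_s)\le2^{S+1}\log2\le4\log T$.
\end{proof}

\end{document}
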